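# Sharp Rates of Two Projection Algorithms for Split Feasibility Problems with a Lagrange Multiplier: Keeping All Cuts Can Be Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article compares the double-inertial shrinking projection and CQ algorithms of Hammad, ur Rehman and Gaba on split convex feasibility problems whose solution nearest to the starting point has a Lagrange multiplier. No error bound is assumed. For a fixed step size, bounded inertial parameters, and relaxation parameters bounded away from zero, the error is $O(n^{-1/4})$ for the shrinking projection algorithm and $O(n^{-1/2})$ for the CQ algorithm. For all constant parameters with inertial coefficients in $[0,1)$, we construct infinite-dimensional problems on which these orders are attained along a subsequence. For such parameters, the worst-case iteration count of the algorithm that stores every cut has the order of the square of that of the algorithm that stores two half-spaces.

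## 1. Introduction

Let $Y_1,Y_2$ be real Hilbert spaces, $C\subset Y_1$ and $Q\subset Y_2$ closed convex sets, and $T:Y_1\to Y_2$ a nonzero bounded linear operator. The split convex feasibility problem (SCFP) of Censor and Elfving [1] asks for a point of $\Gamma=C\cap T^{-1}(Q)$, which we assume to be nonempty. Its solutions are the fixed points of Byrne's mapping [2]

$$S=P_C\big(I-\tau T^*(I-P_Q)T\big),\qquad 0<\tau<2/\|T\|^2. \tag{1}$$

Strongly convergent methods are obtained by projecting the starting point onto outer approximations of $\Gamma$. The CQ algorithm of Haugazeau [3] and of Nakajo and Takahashi [4] uses two half-spaces at each step. The shrinking projection algorithm of Takahashi, Takeuchi and Kubota [5] uses all the half-spaces, or *cuts*, found so far.

In 2017, Dong et al. [6] added an inertial term to the CQ algorithm. In 2021, Hammad, ur Rehman and Gaba [7] gave both algorithms two inertial terms. Starting from $x_0,x_1$, put

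$$\begin{aligned}
\omega_n&=x_n+\alpha_n(x_n-x_{n-1}),\qquad v_n=x_n+\beta_n(x_n-x_{n-1}),\\
\mu_n&=(1-\gamma_n)\omega_n+\gamma_nSv_n,\\
H_n&=\{p:\|\mu_n-p\|^2\le(1-\gamma_n)\|\omega_n-p\|^2+\gamma_n\|v_n-p\|^2\},\\
Q_n&=\{p:\langle p-x_n,x_1-x_n\rangle\le0\}.
\end{aligned}$$

Expanding the right-hand side in $H_n$ gives the form printed in [7].

**Algorithm 1 (shrinking projection).** $x_{n+1}=P_{H_1\cap\dots\cap H_n}x_1$.

**Algorithm 2 (CQ).** $x_{n+1}=P_{H_n\cap Q_n}x_1$.

By [7, Theorems 10 and 11], both converge strongly to $\Theta=P_\Gamma x_1$ if

$$\sup_n(|\alpha_n|+|\beta_n|)<\infty,\qquad 0<\inf_n\gamma_n\le\sup_n\gamma_n\le1. \tag{2}$$

No rate is given there. However, in [7, Table 1], Algorithm 2 needs fewer iterations than Algorithm 1 from all five starting points, although it discards information. We ask whether discarding cuts can improve the *order* of convergence. We measure both the error $\|x_n-\Theta\|$ and the nonincreasing gap

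$$G_n=\|\Theta-x_1\|^2-\|x_n-x_1\|^2 .$$

The closest results that we know concern noninertial Haugazeau-type methods. Pang [8] proved $G_n=O(1/n)$ under a linear error bound. He showed that this order is attained, and that convergence can be arbitrarily slow without the error bound. He also voiced the natural expectation that storing more half-spaces accelerates the method [8, Remark 4.3]. Combettes and Pokutta [9] obtained the same rate under Slater's condition, and Beck and Sabach [10] obtained a rate for function values. An advantage of forgetting in a different setting, subspace optimization, appears in [11].

We assume only that the problem of minimizing $\|x-x_1\|^2$ subject to $x\in C$ and $Tx\in Q$ has a Lagrange multiplier:

$$x_1-\Theta=\xi+T^*q\quad\text{for some }\xi\in N_C(\Theta),\ q\in N_Q(T\Theta), \tag{M}$$

where $N_C,N_Q$ are the normal cones. Under (M), we obtain the following rates.

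| | Error | Gap | Iterations until $G_n\le\epsilon$ |
|---|---|---|---|
| Algorithm 1 | $O(n^{-1/4})$ | $O(n^{-1/2})$ | $O(\epsilon^{-2})$ |
| Algorithm 2 | $O(n^{-1/2})$ | $O(n^{-1})$ | $O(\epsilon^{-1})$ |

These bounds hold for fixed $\tau$ and all parameters satisfying (2) (Theorem 7). For constant parameters with $\alpha,\beta\in[0,1)$, no $O$ can be replaced by $o$ in infinite dimensions, even when $T=I$ and $C$ is a half-space (Theorem 9).

The upper bound for Algorithm 2 uses Browder's approximants [12]. The examples use the resisting-oracle and chain ideas of Nemirovsky and Yudin [13] and Nesterov [14]. They also use the link between epigraphs and proximal mappings, as in [15].

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $F(S)$ for the set of fixed points of $S$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. We use the Karush–Kuhn–Tucker (KKT) conditions only for finitely many affine constraints, where no qualification is needed.

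**Lemma 1** (see [16]). *If $S$ is nonexpansive and $R=I-S$, then $R$ is $2$-Lipschitz and*
$$\langle Rx-Ry,x-y\rangle\ge\tfrac12\|Rx-Ry\|^2 .$$

**Lemma 2** (see [2, 16]). *The mapping (1) is nonexpansive, and $F(S)=\Gamma$.*

**Lemma 3** (cf. [12]). *Let $S$ be a nonexpansive self-mapping of a Hilbert space, and let $0<r<\operatorname{dist}(0,F(S))$. Then there are $u$ and $\lambda>0$ with $\|u\|=r$ and $u-Su=-\lambda u$.*

*Proof.* Let $B$ be the closed ball of radius $r$ about $0$. By the Browder–Göhde–Kirk theorem, $u=P_BSu$ for some $u\in B$. Since $Su\neq u$, the point $Su$ lies outside $B$, and the claim follows. ∎

## 3. Convergence Rate Results

In this section, $S$ is any nonexpansive self-mapping of a Hilbert space with a fixed point, $R=I-S$, and $\Theta=P_{F(S)}x_1$. Put $H_*=\{p:\langle p-\Theta,x_1-\Theta\rangle\le0\}$. We assume that, for some $c_0>0$ and all $v$,

$$D(v):=\|v-\Theta\|^2-\|Sv-\Theta\|^2\ge c_0\big(\|Rv\|^2+\operatorname{dist}(v,H_*)^2\big). \tag{3}$$

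Section 4 derives (3) from (M). The letters $c,K$ denote positive constants that may change from line to line and depend only on $c_0$ and the bounds in (2).

If $x_1=\Theta$, the iterates do not move. Otherwise, we translate and rescale so that $x_1=0$ and $\|\Theta\|=1$. Then $\operatorname{dist}(v,H_*)\ge\langle\Theta,\Theta-v\rangle\ge\frac12(1-\|v\|^2)$, and therefore

$$c\big(\|Rv\|^2+(1-\|v\|^2)_+^2\big)\le D(v)\le2\langle Rv,v-\Theta\rangle. \tag{4}$$

We use the notation

$$d_n=x_{n+1}-x_n,\quad g_n=Rv_n,\quad \Delta_n=G_n-G_{n+1},\quad\psi_n(p)=\langle x_n,p-x_n\rangle,$$
$$b_n=(1-\gamma_n)\alpha_n+\gamma_n\beta_n,\qquad V_n=\gamma_n(1-\gamma_n)(\alpha_n-\beta_n)^2 .$$

Thus $Q_n=\{\psi_n\ge0\}$. Dividing the difference of the two sides in the definition of $H_n$ by $2\gamma_n$ gives $H_n=\{\ell_n\ge0\}$, where

$$\begin{aligned}
\ell_n(p)&=\tfrac12\big(\|v_n-p\|^2-\|Sv_n-p\|^2\big)+\tfrac{1-\gamma_n}2\|\omega_n-Sv_n\|^2\\
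&=\langle g_n,x_n+b_nd_{n-1}-p\rangle-\tfrac{\gamma_n}2\|g_n\|^2+\tfrac{V_n}{2\gamma_n}\|d_{n-1}\|^2 .
\end{aligned}\tag{5}$$

**Lemma 4.** *Under (2) and the normalization above, both algorithms are well defined, and for $n\ge1$,*

$$\|x_n-\Theta\|^2\le G_n,\qquad \|d_n\|^2\le\langle x_{n+1},d_n\rangle\le\Delta_n\le2\|d_n\|, \tag{6}$$
$$\|Rx_n\|\le K(\|d_{n-1}\|+\|d_n\|). \tag{7}$$

*Proof.* By (5), $F(S)\subset H_n$. Inductively, $x_n$ is the projection of $0$ onto a closed convex set containing $F(S)$, and that set lies in $Q_n$. Hence $\Theta,x_{n+1}\in Q_n$ for both algorithms. Now (6) follows from

$$G_n=\|x_n-\Theta\|^2+2\psi_n(\Theta),\qquad \Delta_n=\|d_n\|^2+2\psi_n(x_{n+1}),\qquad\|x_n\|\le1 .$$

The inequality $\ell_n(x_{n+1})\ge0$ and the second line of (5) give $\|g_n\|\le K(\|d_{n-1}\|+\|d_n\|)$. Since $R$ is $2$-Lipschitz, (7) follows. ∎

**Theorem 5.** *Under (2) and (3), both algorithms satisfy*
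$$\|x_n-\Theta\|^2\le G_n\le K\|x_1-\Theta\|^2n^{-1/2}.$$

*Proof.* By (4) and (6), $cG_n^2\le2\|Rx_n\|G_n^{1/2}$, so

$$\|Rx_n\|\ge cG_n^{3/2}. \tag{8}$$

Together with (6) and (7), this gives $\Delta_{n-1}+\Delta_n\ge cG_n^3$ for $n\ge2$. For $0<G\le1$, consider the interval of integers

$$I(G)=\{n\ge1:G/2<G_n\le G\}.$$

The sum of $\Delta_{n-1}+\Delta_n$ over all its elements but the first is at most $2G$. Hence $|I(G)|\le KG^{-2}$. If $G_n>0$, summing over $G=2^{-j}\ge G_n$ gives $n\le KG_n^{-2}$. ∎

Algorithm 2 obeys a better estimate. The proof follows the point at which the boundary of $Q_n$ crosses the segment from a Browder approximant to $\Theta$. Steps with a small residual move this point in one direction, which limits their number.

**Theorem 6.** *Under (2) and (3), Algorithm 2 satisfies*
$$\|x_n-\Theta\|^2\le G_n\le K\|x_1-\Theta\|^2n^{-1}.$$

*Proof.* By Theorem 5 and the same dyadic summation, it suffices to prove $|I(G)|\le K/G$ for $G\le1/2$. Write $I(G)=\{n_0,\dots,n_1\}$. All sums below run over $n_0<n<n_1$.

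*Step (i). Estimate the multipliers of the projection.* The KKT conditions give $\pi_n,\sigma_n\ge0$ with

$$x_{n+1}=\pi_nx_n-\sigma_ng_n,\qquad\pi_n\psi_n(x_{n+1})=\sigma_n\ell_n(x_{n+1})=0. \tag{9}$$

Comparing gradients, and values at $x_{n+1}$, we get

$$\psi_{n+1}=\pi_n\psi_n+\sigma_n\ell_n. \tag{10}$$

Also $-\sigma_n\langle g_n,d_n\rangle=\langle x_{n+1},d_n\rangle$, so by (6),

$$\|d_n\|\le\sigma_n\|g_n\|,\qquad \sigma_n|\langle g_n,d_n\rangle|\le\Delta_n. \tag{11}$$

Again by (6), $\|v_n\|^2\le\|x_n\|^2+K_0\Delta_{n-1}$ for a constant $K_0>0$. Call $n\in(n_0,n_1)$ *ordinary* if $K_0\Delta_{n-1}\le G/4$. For such $n$ we have $1-\|v_n\|^2\ge G/4$, so (4) and (5) give

$$\min\{\ell_n(\Theta),\langle g_n,v_n-\Theta\rangle\}\ge\tfrac12D(v_n)\ge c(\|g_n\|^2+G^2). \tag{12}$$

By (10), $\sigma_n\ell_n(\Theta)\le\psi_{n+1}(\Theta)\le G/2$, and thus

$$\sigma_n(\|g_n\|+G)\le K. \tag{13}$$

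Since $\sigma_ng_n=(\pi_n-1)x_n-d_n$ and $\|x_n\|^2\ge1/2$, we obtain $|\pi_n-1|\le K$. Taking the inner product of this identity with $d_{n-1}$ and using (6), we find that for ordinary $n$,

$$\sigma_n|\langle g_n,d_{n-1}\rangle|\le K(\Delta_{n-1}+\Delta_n). \tag{14}$$

*Step (ii). Estimate the Browder approximants.* For $n\in I(G)$, Lemma 3 gives $u_n$ and $\lambda_n>0$ with $\|u_n\|=\|x_n\|$ and $Ru_n=-\lambda_nu_n$. By (4),

$$c(\lambda_n^2+G^2)\le2\lambda_n\langle u_n,\Theta-u_n\rangle=\lambda_n\big(G_n-\|u_n-\Theta\|^2\big).$$

Hence

$$\lambda_n\asymp G,\qquad\|u_n-\Theta\|^2\le G,\qquad\langle u_n,\Theta-u_n\rangle\ge cG. \tag{15}$$

In particular, $\|x_n-u_n\|\le2\sqrt G$. Monotonicity of $R$ at $u_n,u_{n+1}$ reads

$$(\lambda_n+\lambda_{n+1})\|u_{n+1}-u_n\|^2\le(\lambda_n-\lambda_{n+1})\Delta_n .$$

So $\lambda_{n+1}\le\lambda_n$; when $\Delta_n=0$, this holds because $u_{n+1}=u_n$. Put

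$$E_n=\Delta_{n-1}+\Delta_n+\lambda_n-\lambda_{n+1}.$$

Then $\sum E_n\le KG$ and $\|u_{n+1}-u_n\|\le KE_n/\sqrt G$. As $\langle u_{n+1},u_{n+1}-u_n\rangle\ge0$, we obtain

$$\langle x_{n+1},u_{n+1}-u_n\rangle\ge\langle x_{n+1}-u_{n+1},u_{n+1}-u_n\rangle\ge-KE_n. \tag{16}$$

*Step (iii). Follow the crossing point.* We have $\psi_n(u_n)=-\frac12\|x_n-u_n\|^2\le0\le\psi_n(\Theta)$. The difference

$$m_n=\psi_n(\Theta)-\psi_n(u_n)=\langle x_n,\Theta-u_n\rangle$$

is at most $3G$. It is at least $\frac12\|x_n-u_n\|^2$, and by (15) it is also at least $cG-\sqrt G\|x_n-u_n\|$. Thus $m_n\asymp G$. Let $t_n\in[0,1]$ be the unique number for which $p_n=(1-t_n)u_n+t_n\Theta$ satisfies $\psi_n(p_n)=0$.

Put $W_n=\|Rx_n\|+\|d_{n-1}\|$, so that $\|g_n\|\le KW_n$. Call $n\in(n_0,n_1)$ *quiet* if $W_n\le\eta G$. By (6) and (15), we can fix $\eta>0$ so that every quiet $n$ is ordinary and has $\|g_n\|\le\frac12\lambda_n\|u_n\|$. Let $\bar\sigma_n=\sigma_n$ for quiet $n$, and $\bar\sigma_n=0$ otherwise.

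For ordinary $n$, (9)–(11) and (14) give

$$\psi_{n+1}(p_n)=\sigma_n\langle g_n,x_{n+1}-p_n\rangle\ge\sigma_n\langle g_n,v_n-p_n\rangle-KE_n .$$

By Lemma 1,

$$\begin{aligned}\langle g_n,v_n-u_n\rangle&\ge\tfrac12\|g_n+\lambda_nu_n\|^2+\lambda_n\langle u_n,u_n-v_n\rangle\\&\ge\tfrac12\|g_n+\lambda_nu_n\|^2-KG\Delta_{n-1}.\end{aligned}$$

The square is at least $cG^2$ when $n$ is quiet. Combine this inequality with (12), using the weights $1-t_n$ and $t_n$, and apply (13). The result is

$$\psi_{n+1}(p_n)\ge cG^2\bar\sigma_n-KE_n .$$

By (16), it follows that

$$m_{n+1}(t_n-t_{n+1})=\psi_{n+1}\big((1-t_n)u_{n+1}+t_n\Theta\big)\ge cG^2\bar\sigma_n-KE_n .$$

Hence $t_n-t_{n+1}\ge cG\bar\sigma_n-KE_n/G$. After enlarging $K$, this also holds when $n$ is not ordinary, because then $\bar\sigma_n=0$ and $E_n\ge cG$. Summation yields

$$\sum\bar\sigma_n\le K/G. \tag{17}$$

*Step (iv). Count the iterations.* If $n$ is not quiet, then $E_n\ge cG^2$ by (6) and (7). So at most $K/G$ indices are not quiet.

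We have $W_{n+1}\le\|Rx_n\|+3\|d_n\|$, and $\|d_n\|\le K\sigma_nW_n$ by (11). Therefore $W_{n+1}\le(1+K\sigma_n)W_n$. Using also (7),

$$W_{n+2}\le K(\sigma_nW_n+\sigma_{n+1}W_{n+1})\le\tfrac12\exp\big(K'(\sigma_n+\sigma_{n+1})\big)W_n$$

for a constant $K'$.

Let $L_n=\log\min\{W_n,\eta G\}$. Then $L_{n+1}-L_n\le K\bar\sigma_n$ for all $n\in(n_0,n_1)$. If $n$ and $n+1$ are both quiet, then

$$L_{n+2}-L_n\le K(\bar\sigma_n+\bar\sigma_{n+1})-\log2 .$$

By (8), the numbers $L_n$ with $n\in I(G)$ lie in an interval of length at most $K/G$. Divide the indices into consecutive pairs and sum. By (17), at most $K/G$ pairs consist of two quiet indices. Thus $|I(G)|\le K/G$. ∎

## 4. Application to the Split Convex Feasibility Problem

**Theorem 7.** *Let $S$ be given by (1), and assume (2) and (M). Then*

$$\|x_n-\Theta\|^2\le G_n\le K\|x_1-\Theta\|^2\cdot\begin{cases}n^{-1/2}&\text{for Algorithm 1},\\ n^{-1}&\text{for Algorithm 2}.\end{cases}$$

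*For $x_1\ne\Theta$, the constant $K$ depends only on $\tau$, $\|T\|$, $\|q\|/\|x_1-\Theta\|$ and the bounds in (2).*

*Proof.* We verify (3) when $x_1=0$ and $\|\Theta\|=1$. Given $v$, let $\varrho=Tv-P_QTv$ and $y=v-\tau T^*\varrho$. We have

$$\langle\varrho,Tv-T\Theta\rangle\ge\|\varrho\|^2,\qquad \|Sv-\Theta\|^2\le\|y-\Theta\|^2-\|y-Sv\|^2 .$$

Hence

$$D(v)\ge\tau(2-\tau\|T\|^2)\|\varrho\|^2+\|Rv-\tau T^*\varrho\|^2\ge c(\|\varrho\|^2+\|Rv\|^2).$$

Since $Sv\in C$ and $P_QTv\in Q$, condition (M) gives

$$\langle\Theta,\Theta-v\rangle=\langle\xi,v-\Theta\rangle+\langle q,Tv-T\Theta\rangle\le\langle\xi,Rv\rangle+\langle q,\varrho\rangle .$$

As $\|\xi\|\le1+\|T\|\|q\|$, these two estimates prove (3). Now apply Theorems 5 and 6. ∎

*Remark 8.* Suppose that the linear error bound

$$\operatorname{dist}(x,\Gamma)\le K\big(\operatorname{dist}(x,C)+\operatorname{dist}(Tx,Q)\big)$$

holds near $\Theta$. Then $x_1-\Theta$ is a subgradient at $\Theta$ of a multiple of the right-hand side, so (M) holds by the sum and chain rules. The converse fails. For a linear equation, (M) is the source condition $x_1-\Theta\in\operatorname{ran}T^*$, whereas the error bound requires $T$ to have closed range.

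## 5. Examples Showing Sharpness

**Theorem 9.** *Fix constant parameters $\alpha,\beta\in[0,1)$, $\gamma\in(0,1]$ and $\tau\in(0,2)$. Let*

$$Y_1=Y_2=\ell^2\times\mathbb R,\qquad T=I,\qquad C=\ell^2\times(-\infty,0],\qquad x_0=x_1=0 .$$

*For each of the following statements, there is a closed convex set $Q$ for which $\Gamma\neq\emptyset$, (M) holds, and the statement is true:*

*(a) Algorithm 1 satisfies $\limsup_n n^{1/4}\|x_n-\Theta\|>0$;*

*(b) Algorithm 2 satisfies $\limsup_n n^{1/2}\|x_n-\Theta\|>0$.*

Since $G_n$ is nonincreasing and dominates the squared error, Theorems 7 and 9 give the following separation.

**Corollary 10.** *On the problem of Theorem 9(a), Algorithm 2 reaches $G_n\le\epsilon$ within $O(1/\epsilon)$ iterations. With the same parameters and starting points, Algorithm 1 needs at least $c/\epsilon^2$ iterations along a sequence $\epsilon\to0$.*

From now on, constants depend only on $\alpha,\beta,\gamma,\tau$, and we write $b,V$ for $b_n,V_n$. These are the mean and variance of a distribution on $\{\alpha,\beta\}$, so $0\le b<1$ and $V\le b(1-b)$. If $V=0$, then $b=\beta$. If $b=0$, then $\beta=V=0$.

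*Example 11.* Fix a unit vector $e\in\ell^2$ and a small $a>0$, to be chosen in Lemma 12. Put

$$s(x)=1-\langle x,e\rangle,\qquad\varphi(s)=a\big(s_++s_+^{3/2}\big).$$

Let $Q$ be the epigraph of a lower semicontinuous convex function $\Phi\ge\varphi\circ s$ with $\Phi(e)=0$. Then $\Gamma=\{\Phi=0\}\times\{0\}$ and $\Theta=(e,0)$. Since $\Phi(x)\ge a\,s(x)$, condition (M) holds with $\xi=(0,1/a)$ and $q=-(e,1/a)$.

Let $J_\Phi v$ be the minimizer of $u\mapsto\|u-v\|^2+\Phi(u)^2$. For continuous $\Phi$, it is characterized by $v-u\in\Phi(u)\partial\Phi(u)$. We have $P_Q(v,0)=(J_\Phi v,\Phi(J_\Phi v))$. Hence the iterates stay in $\ell^2\times\{0\}$, which we identify with $\ell^2$, and

$$g_n=\tau(v_n-J_\Phi v_n).$$

For any nonnegative closed proper convex functions, the definition of $J$ shows that

$$\tilde\Phi\ge\Phi\ \text{ and }\ \tilde\Phi(J_\Phi v)=\Phi(J_\Phi v)\quad\Longrightarrow\quad J_{\tilde\Phi}v=J_\Phi v. \tag{18}$$

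Call $\Phi$ *admissible* if it is the maximum of $\varphi\circ s$ and finitely many continuous affine functions that are negative at $e$. Then $\Phi=\varphi\circ s$ near $e$. Moreover, $\Phi$ depends only on the component of its argument in a finite-dimensional subspace $X\ni e$, and all of $x_n,v_n,g_n,J_\Phi v_n$ lie in $X$.

We shall repeatedly raise an admissible function without changing the past of the iteration. The first lemma finds suitable times to do so.

**Lemma 12.** *There are $a,c>0$ such that the following holds for either algorithm and every admissible $\Phi$. For all large $n$, $x_n=(1-s_n)e$ with $0<s_n\to0$. Put $l_n=s_n-s_{n+1}$ for such $n$, and $\delta_n=s(J_\Phi v_n)$ for all $n$. Then there are arbitrarily large $N$ with*

$$cs_N\le\delta_N\le s_N,\qquad cs_N\le l_N\le s_N,\qquad \delta_n\notin\big(0,(1+c)\delta_N\big)\ \text{ for all }n<N. \tag{19}$$

*Proof. Step (i). The iterates reach the axis $\mathbb Re$.* By Theorem 7, $x_n$, $v_n$ and $J_\Phi v_n$ tend to $e$. Thus, for large $n$,

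$$\gamma g_n=-P_ne,\qquad P_n=\gamma\tau(\varphi\varphi')(\delta_n),\qquad\hat s_n:=s(v_n)=\delta_n+(\varphi\varphi')(\delta_n),$$

where $\varphi\varphi'=0$ on $(-\infty,0]$. By (4) and (5), every cut is the whole space or has $e$ in its interior.

For Algorithm 1, the finitely many cuts whose normals are not parallel to $e$ are therefore eventually inactive. So $x_n=(1-s_n)e$ with $s_n>0$.

For Algorithm 2, (9), (10) and induction give $\psi_n(e)>0$ whenever $x_n\ne0$. For large $n$, the point $x_{n+1}$ is a nonnegative combination of $x_n$ and $e$, so iterates on the axis remain there. Suppose that $x_n$ is off the axis for all large $n$. Then $\pi_n>0$, so $d_n\perp x_n$, and the angle $\eta_n$ between $x_n$ and $e$ is nonincreasing. Consequently,

$$\frac{\|x_{n+1}\|}{\cos\eta_{n+1}}=\frac{\|x_n\|}{\cos(\eta_n-\eta_{n+1})\cos\eta_{n+1}}\le\frac{\|x_n\|}{\cos\eta_n}<1,$$

where the last inequality is $\psi_n(e)>0$. This contradicts $x_n\to e$. Again $x_n=(1-s_n)e$ eventually, with $s_n>0$.

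*Step (ii). Study the scalar recursion.* For large $n$, we have $\hat s_n=s_n-\beta l_{n-1}$. If $\hat s_n\le0$, then $\delta_n\le0$ and $l_n=0$. Otherwise, (5) gives

$$l_n=P_n\,\Psi(l_{n-1}/P_n)_+,\qquad\Psi(\zeta)=\tfrac12+b\zeta-\tfrac V2\zeta^2. \tag{20}$$

Along these indices, $\delta_n/\hat s_n\to1/(1+a^2)$ and $P_n/\hat s_n\to\kappa:=\gamma\tau a^2/(1+a^2)$. Any fixed finite set of indices $n$ satisfies the last condition in (19) once $N$ is large. So it suffices to prove (19) for large $n$, with $\hat s$ in place of $\delta$.

Suppose that $V=0$. Whenever $\hat s_n>0$, we have $l_n\ge P_n/2$, and for every $N>n$,

$$\hat s_N\le s_{n+1}=\hat s_n-P_n/2\le(1-\kappa/3)\hat s_n .$$

It remains to find arbitrarily large $N$ with $\hat s_N\ge cs_N$. If $\beta=0$ or $\hat s_{N-1}\le0$, then $\hat s_N=s_N$. In the remaining case, $\beta>0$ and $\hat s_n>0$ for all large $n$. Then $\hat s_{N+1}>0$ gives $\hat s_N\ge s_{N+1}>\beta s_N/(1+\beta)$.

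Suppose that $V>0$, and let $\bar\zeta=\max\Psi=\frac12+\frac{b^2}{2V}$. Since $V\le b(1-b)$, we have $0\le\Psi'\le b<1$ on $[0,\bar\zeta]$. So $\Psi$ is a contraction of $[0,\bar\zeta]$ into $[\frac12,\bar\zeta]$, with a fixed point $\zeta_*$.

By (20), $l_n\le2\bar\zeta\kappa s_n$ eventually. If $a$ is small, the ratios $s_{n+1}/s_n$, $\hat s_n/s_n$ and $P_{n+1}/P_n$ are therefore eventually $1+O(\kappa)$. The numbers $\zeta_n=l_n/P_n\in[0,\bar\zeta]$ satisfy $\zeta_{n+1}=\Psi(\zeta_n)+O(\kappa)$, so $\zeta_n=\zeta_*+O(\kappa)$ eventually. Here the implied constants depend only on $b,V$. For small $a$ and all large $n$, we conclude that $\hat s_n\ge s_n/2$, $l_n\ge\kappa s_n/4$, and

$$\hat s_n-\hat s_{n+1}=(1+\beta)l_n-\beta l_{n-1}\ge l_n/2\ge\kappa\hat s_n/8 .$$

Thus every large $N$ is suitable. ∎

The next lemma describes the projections of Algorithm 1 during a slow phase. For $y=(y_0,\dots,y_M)$ and $1\le i\le M$, put $z_i(y)=y_i-\theta y_{i-1}$. The constants in $O(\theta)$ and $O(\theta^2)$ are absolute.

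**Lemma 13.** *Let $\theta>0$ be sufficiently small, $\Lambda\ge\theta^{-2}$, $\Lambda'>0$ and $1\le k\le M$. For $0\le j\le k$, let $(t^j,y^j)$ solve*

$$\min\ \Lambda t+\tfrac12\Lambda't^2+\tfrac12\|y\|^2\quad\text{subject to}\quad t\ge0,\quad t+z_i(y)\ge\rho_i\ \ (1\le i\le j). \tag{21}$$

*Suppose that $|\rho_j-t^{j-1}-1|\le3\theta$ for $1\le j\le k$. Then:*

*(a) $0\le t^k-t^{k-1}\le16/\Lambda$, $\ \max_i|y^k_i|\le2$, $\ \|y^k\|^2\le8(\Lambda+\Lambda't^k)$, and $y_k^k-y_k^{k-1}=1+O(\theta)$.*

*(b) For $\beta'\in[0,1]$, the vector $y=y^k+\beta'(y^k-y^{k-1})$ satisfies*

$$z_i(y)\ \begin{cases}\ge-O(\theta^2),&i\le k,\\=-(1+\beta')\theta+O(\theta^2),&i=k+1,\\=0,&i>k+1.\end{cases}$$

*Proof.* The KKT conditions for the $j$th problem give $y_i=\sigma_i-\theta\sigma_{i+1}$, where $\sigma_i=0$ for $i\notin[1,j]$ and

$$(1+\theta^2)\sigma_i=(\rho_i-t+\theta\sigma_{i-1}+\theta\sigma_{i+1})_+\qquad(1\le i\le j). \tag{22}$$

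For fixed $t$, this is the fixed point equation of an order-preserving $2\theta$-contraction in the maximum norm. Its solution $\sigma^j(t)$ is thus nondecreasing in $j$, nonincreasing in $t$, and $2$-Lipschitz in $t$.

Let $\Sigma_j(t)=\sum_i\sigma_i^j(t)$. The remaining KKT condition says that $t^j$ is the least $t\ge0$ with $\Sigma_j(t)\le\Lambda+\Lambda't$. Hence $t^j$ is nondecreasing in $j$.

For $t\ge t^{k-1}$, we have $\rho_i-t\le1+3\theta$ for all $i\le k$, and so $\sigma_i^k(t)\le2$. For $i<k$, the difference $\sigma_i^k(t)-\sigma_i^{k-1}(t)$ is at most $\theta$ times the sum of the two neighboring differences. Iterating this bound gives

$$0\le\sigma_i^k(t)-\sigma_i^{k-1}(t)\le2(2\theta)^{k-i}. \tag{23}$$

In particular, $\Sigma_k(t^{k-1})\le\Lambda+\Lambda't^{k-1}+4$.

If $t^k>t^{k-1}$, then $\Sigma_k(t^k)=\Lambda+\Lambda't^k$, so at least $\Lambda/2$ entries of $\sigma^k(t^k)$ are positive. By (22), each of them decreases by at least $(t^k-t^{k-1})/2$ between $t^{k-1}$ and $t^k$. The total decrease is at most $4$, so $t^k-t^{k-1}\le16/\Lambda$. The same bound holds for the earlier increments.

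Write $\sigma=\sigma^k(t^k)$ and $\sigma'=\sigma^{k-1}(t^{k-1})$. By (22), $y_k^k=\sigma_k=1+O(\theta)$, while $y_k^{k-1}=0$. Also $|y_i^k|\le2$ and $\|y^k\|^2\le4\sum\sigma_i^2\le8\Sigma_k(t^k)$. This proves (a) and the last two cases of (b).

Consecutive $\rho_i$ differ by $O(\theta)$, so (22) gives $\sigma_{i\pm1}\le\sigma_i+O(\theta)$ for $1\le i\le k$. Hence

$$z_i(y^k)=(1+\theta^2)\sigma_i-\theta(\sigma_{i-1}+\sigma_{i+1})\ge-O(\theta^2).$$

By (23) and (a), $|\sigma_i-\sigma_i'|\le2(2\theta)^{k-i}+O(\theta^2)$. For $i\le k-3$, this gives $z_i(y^k-y^{k-1})=O(\theta^2)$. For $k-2\le i\le k$, we have $z_i(y^k-y^{k-1})\ge-O(\theta)$, while $z_i(y^k)\ge\rho_i-t^k\ge1-O(\theta)$. The first case of (b) follows. ∎

We now insert one slow phase. A tilted cut moves the iterate a distance of order $\sqrt\delta$ away from the axis, and a chain of nearly flat affine pieces brings it back slowly.

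**Lemma 14.** *Put $\iota=1/4$ for Algorithm 1 and $\iota=1/2$ for Algorithm 2. There is $c>0$ such that, for every admissible $\Phi$ and every $n_*$, there are an admissible $\tilde\Phi\ge\Phi$ and an index $\tilde n>n_*$ with the following properties:*

*(a) $\tilde\Phi=\Phi$ at the points $J_\Phi v_n$, $n\le n_*$, generated for $\Phi$;*

*(b) the iterates generated for $\tilde\Phi$ satisfy $\|x_{\tilde n}-e\|\ge c\,\tilde n^{-\iota}$.*

*Proof.* Fix a small absolute constant $\theta>0$. Fix $h>0$ with $h^2\le\gamma\tau\theta^2$, and with $h^2\le V/1000$ if $V>0$. Choose $N>n_*$ as in Lemma 12, and write

$$\delta=\delta_N,\qquad r=1-s_N,\qquad l=l_N,\qquad P=P_N$$

for the quantities generated for $\Phi$. We take $N$ large, and hence $\delta$ small, depending on $\Phi$.

*Step (i). Define $\tilde\Phi$.* Put

$$\varepsilon=\sqrt{\frac{2l}{1-P}},\qquad L=2\varphi(s_N),\qquad m=\frac{4L}\varepsilon,\qquad\nu=\frac{\gamma\tau Lm}2,$$
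$$\Lambda=\frac{h^2\varepsilon(r-\frac12)}\nu,\qquad M=\Big\lfloor\frac{\theta^2\varepsilon\Lambda}{256\,\nu}\Big\rfloor .$$

By (19), we have $\varepsilon^2\le3s_N$ and

$$\varepsilon\asymp m\asymp\delta^{1/2},\qquad L\asymp\delta,\qquad\nu\asymp\delta^{3/2},\qquad\Lambda\asymp\delta^{-1},\qquad M\asymp\delta^{-2}.$$

Choose orthonormal vectors $f,f_0,\dots,f_M$ orthogonal to $X$, and define

$$w(x)=\langle x,f\rangle,\qquad t(x)=\frac{\varepsilon/2-w(x)}\nu,\qquad y_i(x)=\frac{h\langle x,f_i\rangle}\nu,\qquad Z_i=t+z_i(y).$$

With $w_*=\varepsilon\varphi(\delta)\varphi'(\delta)$, $o_1=\theta/2$, and $o_i=0$ for $i>1$, let

$$\begin{aligned}
A(x)&=\varphi(\delta)+\varphi'(\delta)\big(s(x)-\delta-\varepsilon(w(x)-w_*)\big),\\
B_i(x)&=L-m\nu\,(Z_i(x)-o_i),\qquad B=\max_{1\le i\le M}B_i,\\
\tilde\Phi&=\max\{\Phi,A,B\}.
\end{aligned}$$

On $X$, we have $B=-L+O(\delta^2)<0$, and $A$ is the tangent to $\varphi$ at $\delta$, evaluated at $s(x)$, plus $O(\delta^2)$. This tangent lies below $\varphi(s)$ by at least $c\delta^{3/2}$ whenever $s\le0$ or $s\ge(1+c)\delta$. Hence $\tilde\Phi$ is admissible, and by (19) it equals $\Phi$ at $J_\Phi v_n$ for all $n<N$. This proves (a).

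By (18), the iterates $x_1,\dots,x_N$ are unchanged. From now on, all iterates and cuts are those for $\tilde\Phi$.

*Step (ii). Compute $x_{N+1}$.* At $u=J_\Phi v_N+w_*f$, we have

$$A(u)=\Phi(u)=\varphi(\delta),\qquad B(u)<0,\qquad v_N-u=A(u)\nabla A .$$

So $u=J_{\tilde\Phi}v_N$ and $\gamma g_N=-P(e+\varepsilon f)$. By (5), (20) and $l+P\varepsilon^2/2=\varepsilon^2/2$,

$$H_N=\{p:\langle p,e\rangle+\varepsilon w(p)\ge r+\varepsilon^2/2\}=\{p:\langle p,e\rangle\ge r+\varepsilon\nu\,t(p)\}.$$

The intersection of the earlier cuts lies in $Q_N=\{p:\langle p,e\rangle\ge r\}$. It contains $re$ and $e$, and the normals of these cuts lie in $X$. Therefore

$$H_1\cap\dots\cap H_{N-1}\text{ contains every point whose }X\text{-component lies in }[r,1]e. \tag{24}$$

The KKT conditions for $Q_N\cap H_N$ now give, for both algorithms,

$$x_{N+1}=\big(r-\tfrac12\big)e+\tfrac12(e+\varepsilon f)=re+\tfrac\varepsilon2f=:p^0 .$$

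*Step (iii). Describe the subsequent cuts.* Consider $n\ge N+1$ such that

$$\|x_j-p^0\|\le\theta^2\varepsilon/4\qquad(N+1\le j\le n). \tag{25}$$

If $n\ge N+2$, then $\|v_n-p^0\|\le\theta^2\varepsilon$. Also $\|v_n\|\ge\|x_n\|\ge\|p^0\|$, by (6) and $\beta\ge0$. Hence $\langle v_n,e\rangle^2\ge r^2-(\theta^2+\theta^4)\varepsilon^2$, and so $s(v_n)\le(1+6\theta^2)s_N$. It follows that

$$\Phi(v_n)\le2L/3,\qquad B(v_n)=(1+O(\theta^2))L .$$

If $n=N+1$, then $v_n=re+(1+\beta)\varepsilon f/2$, so $\Phi(v_n)=L/2$ and $B(v_n)=(1+2\beta)L+O(\delta^2)$.

In both cases, let $u=J_{B_+}v_n$. Since $B$ is $2m$-Lipschitz,

$$\|u-v_n\|\le2mB(v_n),\qquad (1-4m^2)B(v_n)\le B(u)\le B(v_n).$$

Moreover, $u-v_n\perp X$ and $w(u)\ge w_*$. Thus $A(u)\le\Phi(u)=\Phi(v_n)<B(u)$, and (18) gives $u=J_{\tilde\Phi}v_n$.

Put $\chi=B(u)/L$. For some convex combination $\bar Z$ of those $Z_i$ with $B_i(u)=B(u)$, the optimality condition for $u$ reads

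$$u-v_n=\frac{2\chi\nu}{\gamma\tau}\,\mathbf n,\qquad\mathbf n=\nu\nabla\bar Z. \tag{26}$$

Since $\nu\nabla Z_i=-f+h(f_i-\theta f_{i-1})$, the choice of $h$ gives

$$\|\mathbf n\|^2=1+O(\theta^2),\qquad y_i(u)-y_i(v_n)=O(\theta^2)\ \text{ for all }i. \tag{27}$$

Substituting (26) in (5), we obtain

$$H_n=\Big\{p:\bar Z(p)\ge\bar Z(x_n+bd_{n-1})+\chi\|\mathbf n\|^2-\frac{V\|d_{n-1}\|^2}{4\chi\nu^2}\Big\}. \tag{28}$$

If $b>0$, then $\bar Z(x_{N+1}+bd_N)=-b\varepsilon/(2\nu)$, which tends to $-\infty$ as $\delta\to0$. So $H_{N+1}$ contains every point with $t\ge0$ and $\max_i|y_i|\le2$. In particular, $x_{N+2}=p^0$, and we put $N'=N+2$. If $b=0$, inertia has no effect, and we put $N'=N+1$.

In either case, $x_{N'}=p^0$, and step $N'$ is computed as if $d_{N'-1}=0$. For $n\ge N'$ satisfying (25), we have $\chi=1+O(\theta^2)$.

Condition (25) implies $\|x_n-e\|\ge\varepsilon/4\ge c\sqrt\delta$. To prove (b), it therefore suffices to show that (25) persists for $c\delta^{-2}$ steps of Algorithm 1 and for $c\delta^{-1}$ steps of Algorithm 2.

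*Step (iv). Algorithm 1.* Let $p^k$ be the point of least norm in

$$Q_N\cap H_N\cap\{Z_i\ge\rho_i,\ 1\le i\le k\},$$

where the numbers $\rho_i$ are determined inductively below. Its $X$-component is $(r+\varepsilon\nu t_+)e$, and its squared norm is

$$(r+\varepsilon\nu t_+)^2+(\varepsilon/2-\nu t)^2+\nu^2\|y\|^2/h^2 .$$

Replacing a negative $t$ by $0$ preserves the constraints and lowers this value. Multiplying by $h^2/(2\nu^2)$, we see that the coordinates $(t^k,y^k)$ of $p^k$ solve (21) with $\Lambda'=h^2(1+\varepsilon^2)$.

Suppose that $k\le M$ and that $\rho_1,\dots,\rho_k$ satisfy the hypothesis of Lemma 13. Then

$$\nu t^k\le16M\nu/\Lambda\le\theta^2\varepsilon/16,\qquad\nu\|y^k\|/h=O(\delta).$$

So $\|p^k-p^0\|\le\theta^2\varepsilon/4$. Also $\varepsilon\nu t^k\le s_N$, so $p^k$ satisfies the earlier cuts by (24).

We claim that, from time $N'$, the algorithm visits $p^0,p^1,\dots,p^M$ in order. We also claim that each cut produced at $p^k$, $k<M$, is of one of two kinds:

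- it equals $\{Z_{k+1}\ge\rho_{k+1}\}$ with $|\rho_{k+1}-t^k-1|\le3\theta$;
- it is *idle*, meaning that it contains every point with $t\ge t^k$ and $\max_i|y_i|\le2$.

By Lemma 13(a), an idle cut contains $p^k$ and all later $p^j$, so it does not affect these projections. When $b>0$, the cut $H_{N+1}$ is idle by Step (iii). We prove the claims by induction on $k$.

*The case $k=0$.* Here $v_n=p^0$, and $Z_1-o_1$ is smaller than every other $Z_i-o_i$ by $\theta/2$. By (27), only $B_1$ is active at $u$. So (28) is the cut $Z_1\ge\rho_1$ with $\rho_1=1+O(\theta^2)$, and the next iterate is $p^1$.

*The case $k\ge1$ and $V=0$.* Here

$$v_n=x_n+bd_{n-1}=p^k+\beta(p^k-p^{k-1}).$$

By Lemma 13(b), $Z_{k+1}(v_n)$ is smaller than every other $Z_i(v_n)-o_i$ by at least $\theta/3$. By (27), only $B_{k+1}$ is active at $u$. So (28) is the cut $Z_{k+1}\ge\rho_{k+1}$, where

$$\rho_{k+1}=t^k+1-(1+\beta)\theta+O(\theta^2).$$

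This is within $3\theta$ of $t^k+1$, and the next iterate is $p^{k+1}$.

*The case $k\ge1$ and $V>0$.* On arrival at $p^k$, Lemma 13(a) gives

$$\|d_{n-1}\|\ge\nu/(2h),\qquad \bar Z(x_n+bd_{n-1})\le t^k+13 .$$

The right-hand side in (28) is thus at most $t^k+15-V/(32h^2)\le t^k-4$. The cut is idle, and $x_{n+1}=p^k$. At the following step the previous displacement is zero, so the argument of the preceding case applies with $0$ in place of $\beta$.

The induction is complete. Hence (25) persists for at least $M\asymp\delta^{-2}$ steps.

*Step (v). Algorithm 2.* Let $n\ge N'$ satisfy (25), and put $\hat{\mathbf n}=\mathbf n/\|\mathbf n\|$. By (28),

$$H_n\supset\{p:\langle\hat{\mathbf n},p-x_n\rangle\ge k_n\},\qquad k_n=b\|d_{n-1}\|+2\nu .$$

Since $\hat{\mathbf n}\perp e$, its component $\mathbf n'$ orthogonal to $x_n$ has $\|\mathbf n'\|^2=1-O(\delta)$. The point $x_n+k_n\mathbf n'/\|\mathbf n'\|^2$ lies in $H_n\cap Q_n$, so its norm is at least $\|x_{n+1}\|$. Therefore

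$$\|d_n\|\le\sqrt{\Delta_n}\le(1+O(\delta))\big(b\|d_{n-1}\|+2\nu\big).$$

As $b<1$ and $b\|d_{N'-1}\|=0$, induction gives $\|d_n\|\le K\nu$. So (25) persists for at least $c\varepsilon/\nu\asymp\delta^{-1}$ steps. ∎

*Proof of Theorem 9.* Fix one of the algorithms. Start from $\Phi_0=\varphi\circ s$ and $n_0=1$. Apply Lemma 14 with $(\Phi,n_*)=(\Phi_j,n_j)$ to obtain $(\Phi_{j+1},n_{j+1})$. The function $\Phi_\infty=\sup_j\Phi_j$ meets the requirements of Example 11, so its epigraph defines a consistent SCFP satisfying (M).

By Lemma 14(a), (18) and induction, all later functions agree with $\Phi_j$ at the points $J_{\Phi_j}v_n$, $n\le n_j$. So does $\Phi_\infty$. By (18), the iterates for $\Phi_\infty$ and $\Phi_j$ coincide up to time $n_j$. Hence $\|x_{n_j}-\Theta\|\ge c\,n_j^{-\iota}$ for all $j\ge1$, with $c$ independent of $j$. ∎

*Remark 15.* Steps (iv) and (v) show where the two algorithms differ. In the slow phase, both receive residuals of size $\delta^{3/2}$ and must travel a distance of order $\delta^{1/2}$ back toward the axis. Algorithm 1 retains the tilted cut $H_N$, which makes motion toward the axis costly in norm. It therefore satisfies each new cut mainly by moving along the unused direction $f_{k+1}$, and it approaches the axis in the direction $f$ by only $O(\delta^{5/2})$ per step. Algorithm 2 discards $H_N$.

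## 6. Conclusion

When a Lagrange multiplier exists and the step size is fixed, the convergence theorems of [7] for the SCFP can be strengthened to the error rates $n^{-1/4}$ for the shrinking projection algorithm and $n^{-1/2}$ for the CQ algorithm. For constant parameters with $\alpha,\beta\in[0,1)$, neither order can be improved. In this range, the two inertial terms do not change the worst-case exponents, while storing all cuts halves the exponent.

The lower bounds are infinite-dimensional and hold along subsequences. They are worst-case statements and do not explain the particular numerical table in [7]. We have not determined whether varying inertial or relaxation parameters can improve the exponent of Algorithm 1, or whether the bound for Algorithm 2 holds for varying step sizes.

## Abbreviations

SCFP: Split convex feasibility problem
KKT: Karush–Kuhn–Tucker.
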